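\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Env}{Env}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ans}{A_{\preceq}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
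\newcommand{\cU}{\mathcal U}
\newcommand{\oT}{\overline T}

\title{When the Noise Is Adversarial: Exact Characteristic Times for Multi-Objective Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-confidence identification in a multi-objective bandit asks for the maximal arms under a given preference order. Xue, Cheng, Wan and Qiu determined its asymptotic sample complexity for independent standard Gaussian noise. We determine it when an adversary, who sees the whole past, chooses the observation laws anew in every round from a convex family. We give one algorithm, Order-Aware Bet-and-Stop (OABS), that is $\delta$-correct against every such adversary. For every compact convex subfamily, unknown to the algorithm, its worst-case expected sample size is asymptotically $\log(1/\delta)$ times the largest characteristic time in that subfamily, and this is optimal. The result requires a closure condition. We verify it for Gaussian noise, for heavy-tailed martingale noise, and at every noise density in a distribution-free model. With $K$ arms and any number of objectives, we also show that: (i) martingale noise with covariance at most the identity adds at most $K/2$ to the Gaussian characteristic time; (ii) the distribution-free characteristic time is the reciprocal of a compound-channel capacity, and at Gaussian noise its largest possible excess is $(1+o(1))K/\log K$; and (iii) neither deterministic tracking nor a fixed random allocation attains the optimal rate in general.
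\end{abstract}

\section{Introduction}

In a multi-objective bandit, each of $K$ arms has an unknown mean vector in $\R^M$. The learner must name the arms that are maximal for a Pareto, linear, lexicographic or other order, with error probability at most $\delta$. \citet{xue2026} treat all these orders at once. Their main theorem states that Order-Aware Track-and-Stop (OATS) is $\delta$-correct and uses $(1+o(1))T_{\preceq}(\bmu)\log(1/\delta)$ samples in expectation, where the characteristic time $T_{\preceq}(\bmu)$ is the best possible constant. The theorem assumes independent standard Gaussian noise, and its authors leave more general reward and feedback models open.

Sharp constants are known for many other models in which each arm has a fixed law \citep{garivier2016,agrawal2020,degenne2026}. Evaluation noise, however, is often not fixed. Prompts, judges and system loads change over time, possibly in response to earlier results. This creates two difficulties. Under a wrong answer, the noise can be varied so as to imitate the right one. Under the right answer, it can be varied so as to defeat the allocation that the learner has just estimated. We therefore ask: \emph{what is the exact sample complexity of identification when the noise is chosen adaptively?}

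We show that the adversary gains nothing, to first order, by changing its mind. Let $T(\bmu,P)$ be the characteristic time when the arms have the fixed laws $P=(P_1,\dots,P_K)$. Let $\Env(\cC)$ be the set of adaptive adversaries who choose their laws from a compact convex set $\cC$. Under a closure condition, a single algorithm satisfies
\[
\lim_{\delta\downarrow0}\ \sup_{\Env(\cC)}\frac{\E[\tau_\delta]}{\log(1/\delta)}=\sup_{P\in\cC}T(\bmu,P)
\]
for all $\bmu$ and all $\cC$ simultaneously. Taking $\cC$ to be a point gives instance optimality under i.i.d.\ noise, and larger sets give minimax optimality under dependent noise. The paper makes the following contributions.
\begin{itemize}
\item We propose OABS and prove the displayed identity (Theorem~\ref{thm:main}). The guarantee of \citet[Theorem~2]{xue2026} is the case in which the noise family is a single Gaussian law. We also show that stationary ergodic noise obeys, almost surely, the same upper bound as i.i.d.\ noise with the same marginal.
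\item We obtain the exact worst-case constant for martingale noise with a bounded $p$th moment, for any $p>1$. When the conditional covariance is at most the identity, this constant lies between $T_{\preceq}(\bmu)$ and $T_{\preceq}(\bmu)+K/2$.
\item We treat a distribution-free model, which assumes only that the noise does not depend on the learner's current coin toss. Its characteristic time is the reciprocal of a compound-channel capacity. If the noise happens to be Gaussian, this protection adds at most $(1+o(1))K/\log K$ to $T_{\preceq}(\bmu)$, and the constant is sharp.
\item We show that the sampling rule must be both random and adaptive. In particular, OATS itself is not correct in the distribution-free model.
\end{itemize}

\section{Related Work}

Our results connect three lines of research.

\paragraph{Asymptotically optimal identification.}
The max--min description of sequential design goes back to \citet{chernoff1959}. For bandits, the lower bound and Track-and-Stop are due to \citet{kaufmann2016} and \citet{garivier2016}. Extensions cover general answer maps \citep{degenne2019a}, Pareto sets \citep{crepon2024}, arbitrary preference orders \citep{xue2026}, i.i.d.\ heavy-tailed arms \citep{agrawal2020}, parametric Markov arms \citep{moulos2019} and finite-confidence bounds \citep{poiani2025}. \citet{degenne2019b} solve the max--min problem with two online learners. For general i.i.d.\ hypotheses, \citet{ram2026a} attain the infimal divergence under weak compactness or lower semicontinuity, and \citet{ram2026b} identify the possibly smaller bipolar rate that holds without such conditions. \citet{degenne2026} study optimal sequential testing and bandit identification through that rate. We claim no novelty for the special case of our theorem in which the adversary has no choice.

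\paragraph{Adversarial observations.}
Testing between two convex families with varying laws is classical \citep{huber1965}. \citet{brandao2020} allow adaptive adversaries, and \citet{modak2024} treat sequential tests. Closest to our setting, \citet{modak2023} let the tester choose the inputs of an adversarial channel. They consider two hypotheses on finite alphabets, where a fixed input distribution is optimal under shared randomness. In an identification problem the wrong answers form a union of infinitely many convex families, and a fixed distribution no longer suffices (Proposition~\ref{prop:sampling}). For bandits, \citet{abbasi2018} study adversarial rewards with a fixed budget, and \citet{altschuler2019} study contamination. Semiparametric bandits add a bounded adversarial shift to all arms \citep{krishnamurthy2018,kim2025}. These bandit results determine orders of magnitude rather than leading constants. To our knowledge, the exact constant for general answer maps under adaptively chosen noise is new.

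\paragraph{Betting and approachability.}
Our bets rest on the duality between log-optimal e-variables and reverse information projections \citep{grunwald2024a,larsson2025}. Mutual information appears as the growth rate of a sequential randomization test in \citet{grunwald2024b}. Raising the evidence against all alternatives at once is an approachability problem \citep{blackwell1956}, and adapting to an unknown restriction on the adversary is opportunistic approachability \citep{bernstein2014}. We take from \citet{mannor2014} the device of freezing a direction for one block and running a fresh regret minimizer inside it. That minimizer is a version of Exp3 \citep{auer2002}.

\section{Preliminaries}

\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$ and $\Delta_K$ for the simplex. The symbols $\KL$, $\kl$, $\MI$ and $\Ent$ denote relative entropy, its Bernoulli version, mutual information and entropy. We use $0\cdot\infty=0$, $1/0=\infty$ and $1/\infty=0$. The standard Gaussian law on $\R^M$ is $\Phi$, the point mass at $x$ is $\mathsf D_x$, and $G\oplus x$ is the law $G$ translated by $x$. For $\bnu\in\R^{K\times M}$, we put $G\oplus\bnu=(G\oplus\nu_i)_{i\in[K]}$.

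Let $\mathcal X=\R^M\cup\{\infty\}$ be the one-point compactification. A \emph{profile} is a $K$-tuple of Borel probability laws on $\mathcal X$. The set $\cP$ of profiles is compact and metrizable in the weak topology. The point $\infty$ serves only to record mass that escapes in a limit. For $w\in\Delta_K$ and a function $f$ on $[K]\times\mathcal X$, let
\[
\langle f\rangle_{w,P}=\sum_{i=1}^Kw_i\int f(i,x)\,P_i(dx).
\]

As in \citet{xue2026}, the instance $\bmu$ belongs to a known class $\Theta\subseteq\R^{K\times M}$ with $K\ge2$, and $\ans(\bmu)$ is its set of maximal arms. Any other answer map with a finite range $\cA$ may be used, and we assume $|\cA|\ge2$. Let $\Alt(\bmu)=\{\bnu\in\Theta:\ans(\bnu)\ne\ans(\bmu)\}$.

\paragraph{Adversarial noise.}
A \emph{noise model}, known to the learner, assigns to each $\bnu\in\Theta$ a nonempty convex set $\cU(\bnu)$ of profiles on $\R^M$. Convexity is natural because the adversary may randomize. With respect to a filtration $(\cF_t)$, round $t$ proceeds as follows.
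\begin{enumerate}
\item The adversary selects an $\cF_{t-1}$-measurable profile $P^t\in\cU(\bmu)$, which is not revealed.
\item The learner receives a random seed independent of $\cF_{t-1}$. It chooses $I_t$ using its seeds and past observations.
\item Conditionally on $\cF_{t-1}$ and the seed, the observation $X_t$ has law $P^t_{I_t}$.
\end{enumerate}
The field $\cF_t$ contains all seeds and observations up to round $t$, and may contain private randomness of the adversary. We call such a process an \emph{environment}. For $\cC\subseteq\cU(\bmu)$, we write $\Env(\cC)$ for the environments with $P^t\in\cC$ for all $t$. We focus on three models.
\begin{description}
\item[(G) Gaussian.] $\cU(\bnu)=\{\Phi\oplus\bnu\}$. This is the model of \citet{xue2026}.
\item[(H$_p$) Heavy-tailed, $p>1$.] $\cU(\bnu)$ consists of all $P$ such that each $P_i$ has mean $\nu_i$ and $\int|v^\top(x-\nu_i)|^pP_i(dx)\le1$ for all unit vectors $v$. The noise is then any martingale difference sequence with this conditional moment bound.
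\item[(D) Distribution-free.] $\cU(\bnu)=\{G\oplus\bnu:G\text{ is any law on }\R^M\}$. Thus $X_t=\mu_{I_t}+\varepsilon_t$, where $\varepsilon_t$ is any vector chosen without seeing the current seed.
\end{description}
In (D), only differences of means are identifiable. We therefore assume there that $\Theta$ and $\ans$ are invariant under adding the same vector to every mean. Pareto, linear and lexicographic orders are invariant in this sense. Partial feedback needs no separate treatment: coordinate feedback, for example, is the case of $KM$ arms with scalar observations.

\paragraph{Fixed-confidence identification.}
Let $\delta\in(0,1/2)$. An algorithm with stopping time $\tau_\delta$ and output $\widehat A_\delta$ is \emph{$\delta$-correct} if, for every $\bmu\in\Theta$ and every environment,
\[
\Prob\bigl(\tau_\delta<\infty,\ \widehat A_\delta\ne\ans(\bmu)\bigr)\le\delta.
\]
Termination is left out of the definition because, in (D), the adversary can drown the signal in ever larger noise. Under the next assumption, our algorithm has a finite expected stopping time in every environment of (G) and (H$_p$).

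\begin{assumption}[Local stability, \citealp{xue2026}]\label{ass:stable}
The instance $\bmu$ is not in the closure of $\Alt(\bmu)$.
\end{assumption}

\section{A Unified Lower Bound under Adversarial Noise}

The profiles that are compatible with a different answer form the set $\cQ(\bmu)=\bigcup_{\bnu\in\Alt(\bmu)}\cU(\bnu)$, which is usually not convex. For $P\in\cP$, define
\begin{equation}\label{eq:T}
\cI(P,Q;w)=\sum_{i=1}^Kw_i\KL(P_i\|Q_i),
\qquad
\frac1{T(\bmu,P)}=\sup_{w\in\Delta_K}\ \inf_{Q\in\cQ(\bmu)}\cI(P,Q;w).
\end{equation}
Define $\oT(\bmu,P)\ge T(\bmu,P)$ in the same way, with the closure $\overline{\cQ(\bmu)}\subseteq\cP$ in place of $\cQ(\bmu)$. We call $P$ \emph{regular} if $\oT(\bmu,P)=T(\bmu,P)$. Both suprema may be restricted to rational, strictly positive $w$, because $w'\ge(1-\epsilon)w$ implies $\cI(P,Q;w')\ge(1-\epsilon)\cI(P,Q;w)$. In model (G), Eq.~(\ref{eq:T}) gives the Gaussian characteristic time
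\[
\frac1{T_{\preceq}(\bmu)}=\sup_{w\in\Delta_K}\ \inf_{\bnu\in\Alt(\bmu)}\frac12\sum_{i=1}^Kw_i\|\mu_i-\nu_i\|^2,
\]
which is positive and finite under Assumption~\ref{ass:stable}.

\begin{theorem}[Characteristic-time lower bound]\label{thm:lower}
For every $\delta$-correct algorithm, every $\bmu\in\Theta$ and every nonempty $\cC\subseteq\cU(\bmu)$,
\[
\sup_{\Env(\cC)}\E[\tau_\delta]\ \ge\ \kl(1-\delta,\delta)\,\sup_{P\in\cC}T(\bmu,P).
\]
\end{theorem}

The proof is the classical change of measure and uses only adversaries who never change their profile. Our main task is to show that this bound is attained against all other adversaries as well. Our upper bound is stated in terms of $\oT$, and the next lemma removes the closure in the three models.

\begin{lemma}[Regularity]\label{lem:regular}
In \textup{(G)} and \textup{(H$_p$)}, the set $\cU(\bmu)$ is compact and all its elements are regular. In \textup{(D)}, the profile $F\oplus\bmu$ is regular whenever $F$ has a Lebesgue density. In all three models, Assumption~\ref{ass:stable} implies $\sup_{P\in\cC}\oT(\bmu,P)<\infty$ for every nonempty compact $\cC\subseteq\cU(\bmu)$.
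\end{lemma}

\section{The Price of Weaker Noise Assumptions}

We now compare the new characteristic times with $T_{\preceq}(\bmu)$, under Assumption~\ref{ass:stable}. We ask (i) what dependent heavy-tailed noise costs, (ii) what it costs to assume nothing about the noise law, and (iii) which sampling rules can attain these costs.

\subsection{Dependent Heavy-Tailed Noise Has an Additive Price}

Model (H$_2$) keeps only two features of the Gaussian model: the noise has conditional mean zero and conditional covariance at most the identity.

\begin{proposition}[Price of heavy tails]\label{prop:heavy}
In model \textup{(H$_2$)},
\[
T_{\preceq}(\bmu)\le\sup_{P\in\cU(\bmu)}T(\bmu,P)\le T_{\preceq}(\bmu)+\frac K2.
\]
\end{proposition}

The additive term does not depend on the gaps, the order or the number of objectives. Characteristic times grow quadratically as gaps shrink. Hence the gains from multiple objectives found by \citet{xue2026} persist, for small gaps, under all such noise.

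\subsection{Distribution-Free Identification Is Governed by a Channel Capacity}

In model (D), an alternative $\bnu$ predicts only that the residual $X_t-\nu_{I_t}$ is conditionally independent of $I_t$. Evidence against $\bnu$ is therefore the information that this residual carries about the arm.

\begin{proposition}[Price of a distribution-free guarantee]\label{prop:free}
In model \textup{(D)}, for every law $F$ on $\R^M$,
\begin{equation}\label{eq:capacity}
\frac1{T(\bmu,F\oplus\bmu)}=\sup_{w\in\Delta_K}\ \inf_{\bnu\in\Alt(\bmu)}\MI\bigl(I;\ \mu_I-\nu_I+\xi\bigr),
\end{equation}
where $I\sim w$ and $\xi\sim F$ are independent. For Gaussian noise,
\begin{equation}\label{eq:price}
0\le T(\bmu,\Phi\oplus\bmu)-T_{\preceq}(\bmu)\le\frac{4K}{\log K}+8\sqrt K.
\end{equation}
As $K\to\infty$, the supremum of this difference over all $M$, classes, answer maps and instances is $(1+o(1))K/\log K$.
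\end{proposition}

The right side of Eq.~(\ref{eq:capacity}) is the capacity formula for a compound channel \citep{blackwell1959} whose inputs are the arms and whose states are the alternatives. It requires no moments of $F$. By Eq.~(\ref{eq:price}), protection against all noise is almost free on Gaussian data whenever $T_{\preceq}(\bmu)$ is large compared with $K/\log K$.

\subsection{Sampling Must Be Both Random and Adaptive}

The next result rules out two natural designs.

\begin{proposition}[Limits of simpler sampling rules]\label{prop:sampling}
\textup{(a)} In model \textup{(D)}, suppose a $\delta$-correct algorithm chooses each arm as a deterministic function of past observations. Then it stops with probability at most $2\delta$ under any i.i.d.\ noise.

\textup{(b)} There is a noise model for two scalar arms with gap $\Delta$ in which $\cU(\bmu)$ is compact, its elements are regular, and $\sup_{P\in\cU(\bmu)}T(\bmu,P)=18/\Delta^2$. Yet every $\delta$-correct algorithm that draws its arms i.i.d.\ from a fixed allocation has $\sup_{\Env(\cU(\bmu))}\E[\tau_\delta]\ge(20/\Delta^2)\kl(1-\delta,\delta)$.
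\end{proposition}

Part (a) excludes deterministic tracking, and parallels an observation of \citet{krishnamurthy2018} for regret. Part (b) excludes a single robust allocation, even one tuned to the true means.

\section{Attaining the Characteristic Time}\label{sec:algorithm}

OABS does not estimate the noise law, which need not settle down. It bets against all alternatives to a candidate answer at once, and learns which allocation and bets work against those with the least evidence so far. We first reduce the alternatives to a finite set.

Fix an enumeration of the rational points of $\Delta_K$, and a dense sequence in $C([K]\times\mathcal X)$ that starts with the zero function. At \emph{level} $\ell\ge1$, let $\mathcal W_\ell$ and $\mathcal T_\ell$ consist of their first $\ell$ terms. For $\bnu\in\Theta$, put
\[
\psi_{\bnu}(w,f)=\log\sup_{Q\in\cU(\bnu)}\langle e^f\rangle_{w,Q}.
\]
The \emph{signature} of $\bnu$ is the table $j(w,f)=\lceil\ell\,\psi_{\bnu}(w,f)\rceil/\ell$, indexed by $\mathcal W_\ell\times\mathcal T_\ell$. There are finitely many signatures, since $|\psi_{\bnu}(w,f)|\le\|f\|_\infty$. For a candidate answer $A$, let $\cJ$ be the set of signatures of instances whose answer is not $A$.

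A \emph{bet} is an element $b=(w,(f^j)_{j\in\cJ})$ of the finite set $\cB=\mathcal W_\ell\times\mathcal T_\ell^{\cJ}$. To play it, draw $I\sim w$, observe $X$, and collect the reward vector
\begin{equation}\label{eq:reward}
r^j=f^j(I,X)-j(w,f^j),\qquad j\in\cJ.
\end{equation}
Set $R=1+2\max_{f\in\mathcal T_\ell}\|f\|_\infty$, so that $|r^j|\le R$. Also set $\kappa=1/(\ell R)$ and $\Lambda=R|\cB|/\kappa$. Let $s_\ell$ be the least positive integer such that, for every candidate and every $s\ge s_\ell$,
\begin{equation}\label{eq:schedule}
2s^{-1/4}+s^{-1/2}\bigl(\log(|\cJ||\cB|)+\Lambda^2\bigr)\le\frac1\ell,
\qquad
s(|\cB|+1)e^{-\sqrt s/(8\Lambda^2)}\le e^{-s^{1/3}}.
\end{equation}
Stage $s$ of Algorithm~\ref{alg:oabs} has $s$ blocks of $s$ rounds each. It uses the largest level $\ell(s)\le s$ with $s_{\ell(s)}\le s$, or level $1$ if there is none. Thus $\ell(s)\to\infty$.

\begin{algorithm}[t]
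\caption{OABS: Order-Aware Bet-and-Stop}\label{alg:oabs}
\begin{algorithmic}[1]
\Require Class $\Theta$, answer map $\ans$, noise model $\cU$, confidence $\delta$
\State Order $\cA$ cyclically, pick a candidate $A\in\cA$, and set $W_{A'}\gets0$ for all $A'\in\cA$
\For{stage $s=1,2,\dots$}
 \State Form $\cJ,\cB,\kappa$ for level $\ell(s)$ and candidate $A$; set $S^j\gets0$ for all $j\in\cJ$
 \For{block $k=1,\dots,s$}
  \State Set probabilities $\lambda^j\propto\exp(-S^j/s^{3/2})$; set $Y(b)\gets0$ for all $b\in\cB$
  \For{$s$ rounds}
   \State Set probabilities $\pi(b)\propto\exp(Y(b)/\sqrt s)$ and $q(b)\gets(1-\kappa)\pi(b)+\kappa/|\cB|$
   \State Draw $b\sim q$, play it, and obtain $r$ from Eq.~(\ref{eq:reward})
   \State Update $S\gets S+r$ and $Y(b)\gets Y(b)+\lambda^\top r/q(b)$
  \EndFor
 \EndFor
 \State Set $Z_s\gets\min_jS^j$ and $W_A\gets W_A+\log\frac{1+e^{Z_s}}2$
 \State \textbf{if} $W_A\ge\log(|\cA|/\delta)$ \textbf{then return} $A$
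 \State \textbf{if} $Z_s\le s$ \textbf{then} replace $A$ by its successor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Asymptotic optimality of OABS]\label{thm:main}
In every noise model, \textup{OABS} is $\delta$-correct. Moreover, the following hold for every $\bmu\in\Theta$.

\textup{(a)} For every nonempty compact convex $\cC\subseteq\cU(\bmu)$,
\begin{equation}\label{eq:upper}
\limsup_{\delta\downarrow0}\ \sup_{\Env(\cC)}\frac{\E[\tau_\delta]}{\log(1/\delta)}\le\sup_{P\in\cC}\oT(\bmu,P).
\end{equation}
If the right side is finite, then $\sup_{\Env(\cC)}\E[\tau_\delta]<\infty$ for every $\delta$. If all elements of $\cC$ are regular, then
\begin{equation}\label{eq:main}
\lim_{\delta\downarrow0}\ \sup_{\Env(\cC)}\frac{\E[\tau_\delta]}{\log(1/\delta)}=\sup_{P\in\cC}T(\bmu,P).
\end{equation}

\textup{(b)} If $(P^t)$ is a stationary ergodic sequence, independent of the seeds, with mean $\bar P$, then almost surely $\limsup_{\delta\downarrow0}\tau_\delta/\log(1/\delta)\le\oT(\bmu,\bar P)$.
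\end{theorem}

Within a block, the weights $\pi$ compete with the best bet for the block's average profile, and that average lies in $\cC$. Across blocks, the weights $\lambda$ turn this weighted guarantee into one against every alternative. Neither step uses knowledge of $\cC$.

By Lemma~\ref{lem:regular}, Eq.~(\ref{eq:main}) gives the limit $T_{\preceq}(\bmu)$ of \citet{xue2026} in model (G). In (H$_p$), the same algorithm is optimal at every i.i.d.\ instance and minimax optimal over all martingale noise in the model. In (D), it is correct for every noise sequence and attains Eq.~(\ref{eq:capacity}) for every noise density $F$, without knowing $F$. Part (b), applied with $P^t=\mathsf D_{\varepsilon_t}\oplus\bmu$, gives the same upper bound almost surely for any stationary ergodic noise with that marginal density.

\section{Conclusion and Future Work}

We determined the first-order sample complexity of multi-objective identification under adaptively chosen noise. For regular compact convex families, the hardest adversary uses a constant profile, and one algorithm is optimal for all such families at once. Replacing Gaussian noise by a conditional covariance bound, or asking for a distribution-free guarantee, changes the Gaussian characteristic time only by an additive term depending on $K$.

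Three limitations remain. The tables used by OABS can be very large, and we claim neither computational efficiency nor good performance at moderate $\delta$. For profiles that are not regular, our bounds leave a gap between $T$ and $\oT$. Finally, Theorem~\ref{thm:main}(b) is only an upper bound, since a learner who can predict the noise may do better.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix $P\in\cC$ and $Q\in\cQ(\bmu)$, and write $\Prob_P$ and $\Prob_Q$ for the two constant environments. We may assume $\E_P[\tau_\delta]<\infty$. Let $N_i(t)$ count the pulls of arm $i$, and let $E_n=\{\tau_\delta\le n,\ \widehat A_\delta=\ans(\bmu)\}$. Then $\Prob_Q(E_n)\le\delta$, while $\Prob_P(E_n)$ increases to a limit of at least $1-\delta$. The chain rule for the history stopped at $\tau_\delta\wedge n$, followed by data processing, gives for large $n$
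\[
\sum_i\E_P[N_i(\tau_\delta)]\KL(P_i\|Q_i)\ge\kl\bigl(\Prob_P(E_n),\Prob_Q(E_n)\bigr)\ge\kl\bigl(\Prob_P(E_n),\delta\bigr).
\]
In particular, $\E_P[\tau_\delta]>0$. Put $\bar w_i=\E_P[N_i(\tau_\delta)]/\E_P[\tau_\delta]$. Letting $n\to\infty$ and taking the infimum over $Q$ yields
\begin{equation}\label{eq:change}
\E_P[\tau_\delta]\inf_{Q\in\cQ(\bmu)}\cI(P,Q;\bar w)\ge\kl(1-\delta,\delta).
\end{equation}
The infimum is at most $1/T(\bmu,P)$. Taking the supremum over $P\in\cC$ finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:regular}}

We use the compensation identity. Let $I\sim w$, let $Y$ have law $F_i$ given $I=i$, and put $\bar F=\sum_iw_iF_i$. For any measure $G$ of total mass $h\le1$,
\begin{equation}\label{eq:comp}
\sum_iw_i\KL(F_i\|G)=\MI(I;Y)+\KL(\bar F\|G)\ge\MI(I;Y)+\log(1/h),
\end{equation}
with equality at $G=\bar F$. In model (D), this gives
\begin{equation}\label{eq:mi}
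\min_{Q\in\cU(\bnu)}\cI(F\oplus\bmu,Q;w)=\MI(I;\mu_I-\nu_I+\xi).
\end{equation}

\begin{proof}
Fix $P\in\cU(\bmu)$ and a strictly positive $w$. Let $Q=\lim_kQ^k$, where $Q^k\in\cU(\bnu^k)$ and $\bnu^k\in\Alt(\bmu)$. For regularity it suffices to prove
\begin{equation}\label{eq:goal}
\inf_{Q'\in\cQ(\bmu)}\cI(P,Q';w)\le\cI(P,Q;w).
\end{equation}
We assume that the right side is finite, and pass to subsequences freely.

\paragraph{Gaussian and heavy-tailed noise.}
In both models the centered laws form a tight family. If $\|\nu_i^k\|\to\infty$, then $Q_i=\mathsf D_\infty$ and $\KL(P_i\|Q_i)=\infty$. We may therefore assume $\bnu^k\to\bnu\in\R^{K\times M}$. In (G), we then have $\cI(P,Q^k;w)\to\cI(P,Q;w)$, which proves Eq.~(\ref{eq:goal}).

In (H$_p$), uniform integrability and Fatou's lemma show that $Q_i$ has mean $\nu_i$ and satisfies the moment bound. The same argument with $\bnu^k=\bmu$ shows that $\cU(\bmu)$ is closed, hence compact. For $\epsilon\in(0,1)$, let
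\[
\widetilde Q_i^k=(1-\epsilon)Q_i+\epsilon\,\mathsf D_{y_i^k},
\qquad y_i^k=\nu_i+(\nu_i^k-\nu_i)/\epsilon.
\]
This law has mean $\nu_i^k$. By Minkowski's inequality, its centered $p$th moment in any unit direction is at most
\[
(1-\epsilon)(1+\|\nu_i^k-\nu_i\|)^p+\epsilon\|y_i^k-\nu_i^k\|^p\longrightarrow1-\epsilon.
\]
Thus $\widetilde Q^k\in\cU(\bnu^k)$ for large $k$. Since $\widetilde Q^k_i\ge(1-\epsilon)Q_i$, we have $\cI(P,\widetilde Q^k;w)\le\cI(P,Q;w)-\log(1-\epsilon)$. Letting $\epsilon\downarrow0$ proves Eq.~(\ref{eq:goal}).

\paragraph{Distribution-free noise.}
Write $P=F\oplus\bmu$ and $Q^k=G^k\oplus\bnu^k$. We may assume that each difference $\nu_i^k-\nu_{i'}^k$ either converges or tends to infinity. Convergence of the difference partitions the arms into groups. Choose a representative $i_B$ in each group $B$. For $i\in B$, put $u_i^k=\nu_i^k-\nu_{i_B}^k$ and $u_i=\lim_ku_i^k$.

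Let $G_B$ be the restriction of $Q_{i_B}$ to $\R^M$, with mass $h_B$. Testing against compactly supported continuous functions shows that $Q_i=G_B\oplus u_i$ on $\R^M$ for $i\in B$. For any such function $0\le\phi\le1$, the translates $\phi(\cdot+\nu_{i_B}^k)$ eventually have disjoint supports. Integrating them against $G^k$ gives $\sum_B\int\phi\,dG_B\le1$, and hence $\sum_Bh_B\le1$.

Let $\mathsf B$ be the group containing $I\sim w$. Applying Eq.~(\ref{eq:comp}) within each group, and then Gibbs' inequality, gives
\begin{align*}
\cI(P,Q;w)&\ge\MI(I;\mu_I-u_I+\xi\mid\mathsf B)+\E\log(1/h_{\mathsf B})\\
&\ge\MI(I;\mu_I-u_I+\xi\mid\mathsf B)+\Ent(\mathsf B).
\end{align*}
On the other hand, the chain rule gives
\[
\MI(I;\mu_I-\nu_I^k+\xi)\le\MI(I;\mu_I-u_I^k+\xi\mid\mathsf B)+\Ent(\mathsf B).
\]
If $F$ has a density, its translates vary continuously in $L^1$. Mutual information with a finite input is continuous under $L^1$ convergence of the conditional densities $g_i$. Indeed, it equals $\Ent(I)-\int\eta(w_1g_1,\dots,w_Kg_K)$, where $\eta(a)=\sum_ia_i\log(\|a\|_1/a_i)$ is continuous and $0\le\eta(a)\le\|a\|_1\log K$. The last conditional information therefore converges to the one with $u$ in place of $u^k$. Together with Eq.~(\ref{eq:mi}), this proves Eq.~(\ref{eq:goal}).

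\paragraph{Finiteness.}
Take $w$ uniform. The function $\cI(\cdot,\cdot;w)$ is jointly lower semicontinuous, so it attains its minimum on $\cC\times\overline{\cQ(\bmu)}$. We must show that this minimum is positive. Otherwise, some $P\in\cC$ equals a limit $Q$ as above. In (G) and (H$_p$), this forces $\bnu^k\to\bmu$ along a subsequence.

In (D), it forces $h_B=1$ for every group, so there is a single group, with representative $1$, say. This part of the argument above did not use a density. Then $F\oplus\mu_i=F\oplus(\mu_1+u_i)$. No probability law is invariant under a nonzero translation, so $u_i=\mu_i-\mu_1$. Adding $\mu_1-\nu_1^k$ to every row of $\bnu^k$ gives alternatives that converge to $\bmu$. In each model, this contradicts Assumption~\ref{ass:stable}.
\end{proof}

\section{Proof of Proposition~\ref{prop:heavy}}

In this section and the next, write $T_0=T_{\preceq}(\bmu)$. The infimum in its definition is upper semicontinuous in $w$, so an optimal allocation $w^*$ exists. The numbers $n_i=T_0w_i^*$ satisfy
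\begin{equation}\label{eq:counts}
\sum_in_i=T_0,\qquad\sum_in_i\|\mu_i-\nu_i\|^2\ge2\quad\text{for all }\bnu\in\Alt(\bmu).
\end{equation}

\begin{proof}
The lower bound holds because (H$_2$) contains the Gaussian profiles. For the upper bound, fix $P\in\cU(\bmu)$, $\bnu\in\Alt(\bmu)$ and $Q\in\cU(\bnu)$, and put $z_i=\|\mu_i-\nu_i\|^2/2$. We first show that
\begin{equation}\label{eq:variance}
\KL(P_i\|Q_i)\ge\frac{z_i}{1+z_i/2}.
\end{equation}
Sharper bounds of this kind are known \citep{nishiyama2020}. Let $g$ and $h$ be densities of $P_i$ and $Q_i$ with respect to a common measure, and put $\bar g=(g+2h)/3$. The standard inequality $x\log x-x+1\ge3(x-1)^2/(2x+4)$ gives $2\KL(P_i\|Q_i)\ge\int(g-h)^2/\bar g$. We may assume $z_i>0$. Under $\bar g$, the projection on the direction of $\mu_i-\nu_i$ has variance at most $1+\frac29\|\mu_i-\nu_i\|^2\le1+z_i/2$. Integrating the centered projection against $g-h$ and using Cauchy--Schwarz gives $2z_i\le(1+z_i/2)\int(g-h)^2/\bar g$. This proves Eq.~(\ref{eq:variance}).

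Take $w_i=(n_i+1/2)/(T_0+K/2)$. By Eqs.~(\ref{eq:counts}) and~(\ref{eq:variance}),
\[
(T_0+K/2)\,\cI(P,Q;w)\ge\sum_i\frac{n_iz_i+z_i/2}{1+z_i/2}\ge\sum_i\min\{n_iz_i,1\}\ge1.
\]
Hence $T(\bmu,P)\le T_0+K/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:free}}

\begin{proof}
Equation~(\ref{eq:capacity}) follows from Eq.~(\ref{eq:mi}). The left inequality in Eq.~(\ref{eq:price}) holds because (D) contains the Gaussian alternatives. From now on, $\xi\sim\Phi$.

\paragraph{The explicit upper bound.}
Let $\theta>0$ and $a=2\sqrt K$, and put
\[
m_i=n_i+\theta+2a/K,\qquad m=\sum_im_i=T_0+K\theta+2a,\qquad w_i=m_i/m.
\]
Fix $\bnu\in\Alt(\bmu)$ and let $d_i=\mu_i-\nu_i$. A common translation keeps $\bnu$ in $\Alt(\bmu)$ and preserves the mutual information, so we may assume $\sum_iw_id_i=0$. For $c\in(0,1]$, the variable $cd_I+\xi$ can be simulated from $d_I+\xi$ by scaling and adding independent Gaussian noise. Data processing and Eq.~(\ref{eq:comp}) with $G=\Phi$ therefore give, for $x=cd$,
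\begin{equation}\label{eq:shrink}
\MI(I;d_I+\xi)\ge\frac12\sum_iw_i\|x_i\|^2-\E_\Phi[L\log L],
\qquad L=\sum_iw_iL_i,
\end{equation}
where $L_i$ is the density of $\Phi\oplus x_i$ with respect to $\Phi$. Note that $\E_\Phi[L_iL_j]=e^{x_i^\top x_j}$.

By Eq.~(\ref{eq:counts}), there is $c_0\in(0,1]$ such that $x=c_0d$ satisfies $\sum_im_i\|x_i\|^2=2$. Suppose first that
\begin{equation}\label{eq:small}
\max_i\|x_i\|^2\le\tfrac12\log K.
\end{equation}
For $|y|\le\frac12\log K$, we have $e^y-1\le y+\sqrt K\,y^2/2$. Since $\sum_iw_ix_i=0$, it follows that
\[
\E_\Phi[L\log L]\le\E_\Phi[L^2]-1\le\frac{\sqrt K}2\Bigl(\sum_iw_i\|x_i\|^2\Bigr)^2=\frac a{m^2}.
\]
As $m\ge2a$, Eq.~(\ref{eq:shrink}) yields
\begin{equation}\label{eq:milower}
\MI(I;d_I+\xi)\ge\frac{m-a}{m^2}\ge\frac1{m+2a}=\frac1{T_0+K\theta+8\sqrt K}.
\end{equation}
For $\theta=4/\log K$, condition~(\ref{eq:small}) always holds, because $\|x_i\|^2\le2/\theta$. This proves Eq.~(\ref{eq:price}).

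\paragraph{The sharp upper bound.}
Fix $\epsilon\in(0,1/3]$ and take $\theta=(1+2\epsilon)/\log K$. We show that, once $K$ exceeds a constant depending only on $\epsilon$, the mutual information is at least $1/m$ whenever Eq.~(\ref{eq:small}) fails. The final bound in Eq.~(\ref{eq:milower}) then holds for every alternative.

If Eq.~(\ref{eq:small}) fails, then $\theta\|x_i\|^2>1/2$ for some $i$, so $\sum_in_i\|x_i\|^2\le3/2$. By Eq.~(\ref{eq:counts}), $c_0^2\le3/4$. We may therefore redefine $x=\sqrt{1+\epsilon}\,c_0d$ and still use Eq.~(\ref{eq:shrink}). Now
\[
\sum_iw_i\|x_i\|^2=\frac{2(1+\epsilon)}m\le\frac3m,
\qquad
\|x_i\|^2\le2\zeta\log K,\qquad\zeta=\frac{1+\epsilon}{1+2\epsilon}<1.
\]
It suffices to show that $\E_\Phi[L\log L]\le\epsilon/m$.

Call an arm large if $\|x_i\|^2>\frac12\log K$, and assume $\log K\ge2$. Over the large arms, both $\sum w_i$ and $\sum w_i\|x_i\|$ are at most $3/m$. Write $L-1=U+V$, where $V$ is the sum of $w_i(L_i-1)$ over the large arms. By centering, the sum of $w_ix_i$ over the remaining arms has norm at most $3/m$. The preceding second-moment computation then gives
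\[
\E_\Phi[U^2]\le9(1+\sqrt K/2)/m^2.
\]
Choose $\alpha\in(1,2]$ with $\alpha\zeta<1$. Since $\|L_i\|_{L^\alpha(\Phi)}=e^{(\alpha-1)\|x_i\|^2/2}\le K^{\zeta(\alpha-1)}$, Minkowski's inequality gives
\[
\E_\Phi|V|^\alpha\le\frac{6^\alpha}m\Bigl(\frac{K^{\alpha\zeta}}m\Bigr)^{\alpha-1}.
\]
Let $g(u)=\min\{u^2,u^\alpha\}$. There is a constant $C_\alpha$ such that $y\log y-y+1\le C_\alpha g(|y-1|)$ for all $y\ge0$. The function $g$ is increasing and satisfies $g(2u)\le4g(u)$. Hence
\[
\E_\Phi[L\log L]\le4C_\alpha\bigl(\E_\Phi[U^2]+\E_\Phi|V|^\alpha\bigr).
\]
Since $m\ge K/\log K$, the right side multiplied by $m$ tends to zero as $K\to\infty$, uniformly over all problems and alternatives. Thus the difference in Eq.~(\ref{eq:price}) is at most $(1+2\epsilon)K/\log K+8\sqrt K$ for large $K$.

\paragraph{A matching instance.}
Take $M=1$, let $\Theta$ consist of all vectors with a unique best arm, and let $\mu_i=-i\Delta$. For any $w$, some arm $i$ has $w_i\le1/K$, and some alternative differs from $\bmu$ only at that arm. Against this alternative, the mutual information is at most $\Ent(\mathbf 1\{I=i\})\le\log(eK)/K$. Therefore $T(\bmu,\Phi\oplus\bmu)\ge K/\log(eK)$ for every $\Delta>0$. On the other hand, $T_0$ is proportional to $\Delta^{-2}$. Letting $\Delta\to\infty$ completes the proof.
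\end{proof}

\section{Proof of Proposition~\ref{prop:sampling}}

\begin{proof}
\textbf{(a)} Fix a noise law $F$ and $\bnu\in\Alt(\bmu)$. Since $I_t$ is $\cF_{t-1}$-measurable, an adversary for $\bnu$ may use the noise law $F\oplus(\mu_{I_t}-\nu_{I_t})$ in round $t$. The learner's history then has the same law as under the constant profile $F\oplus\bmu$. Under that law, stopping with the answer $\ans(\bmu)$ has probability at most $\delta$, by correctness at $\bnu$. Stopping with another answer has probability at most $\delta$, by correctness at $\bmu$.

\textbf{(b)} Consider best-arm identification with $\Theta=\{\bnu\in\R^2:\nu_1\ne\nu_2\}$. Let $\cU(\bnu)$ consist of the profiles
\[
P_i=a_i(\Phi\oplus\nu_i)+(1-a_i)\mathsf D_0,\qquad a_1,a_2\le1,\quad a_1+a_2\ge5/4.
\]
This set is compact and convex. It describes an adversary who erases some observations. If $P\in\cU(\bmu)$ and $Q\in\cU(\bnu)$ have parameters $a$ and $a'$, then
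\[
\KL(P_i\|Q_i)=\kl(a_i,a_i')+a_i(\mu_i-\nu_i)^2/2.
\]
For strictly positive $w$, a limit of alternatives with an unbounded mean has infinite cost. Any other limit is approached in cost by keeping its parameter $a'$ fixed and letting the means converge. Hence $P$ is regular. Minimizing over $a'$ and $\bnu$ gives
\[
\inf_{Q\in\cQ(\bmu)}\cI(P,Q;w)=\frac{\Delta^2}2\Bigl(\frac1{w_1a_1}+\frac1{w_2a_2}\Bigr)^{-1},
\qquad
T(\bmu,P)=\frac2{\Delta^2}\bigl(a_1^{-1/2}+a_2^{-1/2}\bigr)^2.
\]
The last expression is convex in $a$. Its maximum is $18/\Delta^2$, attained at the vertex $a=(1/4,1)$.

For a fixed allocation $w$, assume by symmetry that $w_1\le1/2$, and take $a=(1/4,1)$. If $\E_P[\tau_\delta]$ is finite, Wald's identity gives $\bar w=w$ in Eq.~(\ref{eq:change}). The claim follows from $4/w_1+1/w_2\ge10$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Besides Ville's inequality, the Azuma--Hoeffding inequality and Birkhoff's theorem, we use three standard results.
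\begin{description}
\item[Variational formula.] For probability laws $\alpha,\beta$ on a compact metric space, $\KL(\alpha\|\beta)$ is the supremum of $\int f\,d\alpha+1-\int e^fd\beta$ over continuous $f$. Optimizing an additive constant in $f$ turns this into the Donsker--Varadhan formula \citep[Lemma~1.4.3]{dupuis1997}.
\item[Minimax theorem.] Suppose a real function is continuous and convex in a variable from a compact convex set, and continuous and concave in a variable from a convex set. Then the minimum over the first variable and the supremum over the second commute \citep{sion1958}.
\item[Exponential weights.] Let $g_1,\dots,g_s\in[-c,c]^N$ be arbitrary, and let $\pi_t(b)\propto\exp(s^{-1/2}\sum_{u<t}g_u(b))$. Then \citep[Theorem~2.2, rescaled]{cesa2006}
\begin{equation}\label{eq:hedge}
\sum_t\pi_t^\top g_t\ge\max_b\sum_tg_t(b)-\sqrt s\,(\log N+c^2/2).
\end{equation}
\end{description}

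\begin{proof}
Fix $\bmu$ and let $A^*=\ans(\bmu)$. The sampling rule does not depend on $\delta$, and we let it run forever. Stage $n$ ends at time $t_n=\sum_{s\le n}s^2$. For level $\ell$ and candidate $A^*$, define
\[
\Gamma_\ell(P)=\max_{w\in\mathcal W_\ell}\ \min_{j\in\cJ}\ \max_{f\in\mathcal T_\ell}\bigl\{\langle f\rangle_{w,P}-j(w,f)\bigr\}.
\]
Taking $f=0$ shows that $\Gamma_\ell\ge0$. Let $\rho(b,P)\in[-R,R]^{\cJ}$ be the mean reward vector of the bet $b$ under $P$. It is affine in $P$. A bet chooses $f^j$ separately for each $j$, so
\begin{equation}\label{eq:value}
\Gamma_\ell(P)=\max_{b\in\cB}\min_{j\in\cJ}\rho^j(b,P).
\end{equation}

\paragraph{Step 1: correctness.}
Consider a stage with candidate $A\ne A^*$. The signature $j$ of $\bmu$ then belongs to $\cJ$. Since $P^t\in\cU(\bmu)$ is chosen before the bet and the arm are drawn,
\[
\E[e^{r_t^j}\mid\cF_{t-1}]=\sum_{b\in\cB}q_t(b)\,e^{-j(w,f^j)}\langle e^{f^j}\rangle_{w,P^t}\le1,
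\]
where $w$ and $f^j$ denote the components of $b$. As $Z_s\le S^j$, the conditional expectation of $e^{Z_s}$ at the start of the stage is at most one. Hence, for each $A\ne A^*$, the sequence $e^{W_A}$, indexed by stages, is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $|\cA|/\delta$ with probability at most $\delta/|\cA|$. A union bound proves $\delta$-correctness. Markov's inequality also shows that a stage with a wrong candidate has $Z_s>s$ with conditional probability at most $e^{-s}$.

\paragraph{Step 2: the finite games approach the characteristic rate.}
We claim that
\begin{equation}\label{eq:approx}
\ell_k\to\infty,\quad P^{(k)}\to P
\qquad\Longrightarrow\qquad
\liminf_k\Gamma_{\ell_k}(P^{(k)})\ge1/\oT(\bmu,P).
\end{equation}
Pass to a subsequence along which $\Gamma_{\ell_k}(P^{(k)})$ tends to its lower limit $\gamma_\infty\in[0,\infty]$. Fix a rational $w$, which belongs to $\mathcal W_{\ell_k}$ for large $k$. Choose $\bnu^k\in\Alt(\bmu)$ whose signature attains the minimum over $j$ for this $w$ and for $P^{(k)}$.

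The nonempty closed subsets of $\cP$ form a compact space in the Hausdorff metric. Along a further subsequence, the closures of $\cU(\bnu^k)$ therefore converge to a nonempty compact set $\mathcal V\subseteq\overline{\cQ(\bmu)}$. This set is convex, because each $\cU(\bnu^k)$ is convex and mixing is continuous. For each $f$ in the dense sequence and all large $k$,
\[
\Gamma_{\ell_k}(P^{(k)})\ge\langle f\rangle_{w,P^{(k)}}-\psi_{\bnu^k}(w,f)-\frac1{\ell_k}
\longrightarrow\langle f\rangle_{w,P}-\log\max_{Q\in\mathcal V}\langle e^f\rangle_{w,Q}.
\]
The limit is continuous in $f$ for the supremum norm, so it is at most $\gamma_\infty$ for every continuous $f$. We now use $-\log x\ge1-x$, the minimax theorem, and the variational formula on $[K]\times\mathcal X$:
\[
\gamma_\infty\ge\sup_f\min_{Q\in\mathcal V}\bigl\{\langle f\rangle_{w,P}+1-\langle e^f\rangle_{w,Q}\bigr\}
=\min_{Q\in\mathcal V}\cI(P,Q;w)
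\ge\inf_{Q\in\overline{\cQ(\bmu)}}\cI(P,Q;w).
\]
Taking the supremum over rational $w$ proves Eq.~(\ref{eq:approx}).

\paragraph{Step 3: the evidence collected in one stage.}
Consider a stage $s\ge s_1$ with candidate $A^*$, and write $\ell=\ell(s)$. Let $\bar P^{s,k}$ be the average of $P^t$ over its $k$th block. We claim that in every environment, with probability at least $1-e^{-s^{1/3}}$ given the past,
\begin{equation}\label{eq:stage}
\frac{Z_s}{s^2}\ge\frac1s\sum_{k=1}^s\Gamma_\ell(\bar P^{s,k})-\frac3\ell.
\end{equation}
Fix block $k$, with weights $\lambda_k$. For each of its rounds, let $b_t$ be the bet played, and put
\[
y_t=\lambda_k^\top r_t,\qquad
\widehat y_t(b)=\frac{y_t\mathbf 1\{b_t=b\}}{q_t(b)},\qquad
u_t(b)=\lambda_k^\top\rho(b,P^t).
\]
Then $|\widehat y_t(b)|\le\Lambda$ and $\E[\widehat y_t(b)\mid\cF_{t-1}]=u_t(b)$. The variable $y_t-\pi_t^\top\widehat y_t$ lies in $[-2\Lambda,2\Lambda]$, and its conditional mean is $(q_t-\pi_t)^\top u_t\ge-2\kappa R=-2/\ell$. By the Azuma--Hoeffding inequality, outside an event of probability at most $(|\cB|+1)e^{-\sqrt s/(8\Lambda^2)}$, the sums over the block satisfy
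\[
\sum_ty_t\ge\sum_t\pi_t^\top\widehat y_t-\frac{2s}\ell-s^{3/4},
\qquad
\sum_t\widehat y_t(b)\ge\sum_tu_t(b)-s^{3/4}\quad\text{for all }b\in\cB.
\]
Since $\rho$ is affine and $\lambda_k$ is a probability vector that is constant in the block, Eq.~(\ref{eq:value}) gives
\[
\max_b\sum_tu_t(b)=s\max_b\lambda_k^\top\rho(b,\bar P^{s,k})\ge s\,\Gamma_\ell(\bar P^{s,k}).
\]
Combining these bounds with Eq.~(\ref{eq:hedge}) for the gains $\widehat y_t$ yields
\begin{equation}\label{eq:block}
\sum_{t\in\text{block }k}y_t\ge s\,\Gamma_\ell(\bar P^{s,k})-\frac{2s}\ell-2s^{3/4}-\sqrt s\,(\log|\cB|+\Lambda^2/2).
\end{equation}
Next, $\lambda_1,\dots,\lambda_s$ are the exponential weights for the gains $-s^{-1}\sum_{t\in\text{block }k}r_t\in[-R,R]^{\cJ}$. A second use of Eq.~(\ref{eq:hedge}) gives
\[
Z_s\ge\sum_{t\in\text{stage }s}y_t-s^{3/2}(\log|\cJ|+R^2/2).
\]
Sum Eq.~(\ref{eq:block}) over the blocks and take a union bound. Since $R\le\Lambda$ and $s\ge s_\ell$, the two conditions in Eq.~(\ref{eq:schedule}) prove the claim.

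\paragraph{Step 4: the candidate settles on the correct answer.}
Call a stage $s\ge s_1$ \emph{exceptional} if its candidate is $A^*$ and Eq.~(\ref{eq:stage}) fails, or if its candidate is wrong and $Z_s>s$. By Steps 1 and 3, this has probability at most $e^{-s^{1/3}}$ in every environment.

For part (a), we may assume that the right side of Eq.~(\ref{eq:upper}) is finite. Fix $0<\gamma<\inf_{P\in\cC}1/\oT(\bmu,P)$. Equation~(\ref{eq:approx}) and compactness of $\cC$ give $\liminf_\ell\inf_{\cC}\Gamma_\ell>\gamma$. Hence there is a deterministic $s^*\ge\max\{s_1,1/\gamma\}$ such that
\[
s^2\Bigl(\inf_{\cC}\Gamma_{\ell(s)}-\frac3{\ell(s)}\Bigr)\ge\gamma s^2+1>s\qquad\text{for all }s\ge s^*.
\]
In any environment of $\Env(\cC)$, convexity gives $\bar P^{s,k}\in\cC$. A nonexceptional stage $s\ge s^*$ therefore behaves in one of two ways. If its candidate is wrong, it moves to the next answer. If its candidate is $A^*$, it keeps that candidate and increases $W_{A^*}$ by at least $Z_s-\log2\ge\gamma s^2$.

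Let $\sigma$ be $|\cA|$ plus the larger of $s^*$ and the last exceptional stage. Every stage after $\sigma$ is nonexceptional and has candidate $A^*$. Moreover, uniformly over $\Env(\cC)$,
\[
\E[\sigma^3]\le(s^*+|\cA|)^3+\sum_{s\ge1}(s+|\cA|)^3e^{-s^{1/3}}<\infty.
\]

\paragraph{Step 5: the expected stopping time.}
No stage decreases $W_{A^*}$ by more than $\log2<1$. After stage $n\ge\sigma$, we thus have $W_{A^*}\ge\gamma(t_n-t_\sigma)-\sigma$. The algorithm has therefore stopped by the first stage $n$ with
\[
t_n\ge x:=t_\sigma+\frac{\log(|\cA|/\delta)+\sigma}\gamma.
\]
For this $n$, we have $(n-1)^3/3\le t_{n-1}<x$, so $\tau_\delta\le x+((3x)^{1/3}+1)^2$. Since $t_\sigma\le\sigma^3$, Step 4 and Jensen's inequality give
\[
\sup_{\Env(\cC)}\E[\tau_\delta]\le\frac{\log(1/\delta)}\gamma+C\bigl(1+\log(1/\delta)\bigr)^{2/3},
\]
with $C<\infty$ independent of $\delta$. Letting $\gamma$ increase to $\inf_{P\in\cC}1/\oT(\bmu,P)$ proves Eq.~(\ref{eq:upper}). For regular profiles, Theorem~\ref{thm:lower} and $\kl(1-\delta,\delta)\sim\log(1/\delta)$ give Eq.~(\ref{eq:main}).

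\paragraph{Step 6: stationary ergodic noise.}
We may assume $\oT(\bmu,\bar P)<\infty$. Metrize $\cP$ by the norm
\[
\|P-Q\|=\sum_{k\ge1}2^{-k}\bigl|\langle g_k\rangle_{w,P}-\langle g_k\rangle_{w,Q}\bigr|\le2,
\]
where $w$ is uniform and $(g_k)$ is dense in the unit ball of $C([K]\times\mathcal X)$. Fix $0<\gamma<\gamma'<1/\oT(\bmu,\bar P)$. By Eq.~(\ref{eq:approx}), there is $\eta>0$ such that, for all large $\ell$, we have $\Gamma_\ell\ge\gamma'$ within distance $\eta$ of $\bar P$. Since $\Gamma_\ell\ge0$, it follows that
\begin{equation}\label{eq:cone}
\Gamma_\ell(P)\ge\gamma'\bigl(1-\|P-\bar P\|/\eta\bigr)\qquad\text{for all }P\in\cP.
\end{equation}
Let $e_s=s^{-1}\sum_k\|\bar P^{s,k}-\bar P\|$ and $D_t^h=\|h^{-1}\sum_{u=0}^{h-1}P^{t+u}-\bar P\|$. Shifting a block by fewer than $h$ rounds changes its sum of profiles by at most $2h$ in norm. Averaging over the shifts gives $s\|\bar P^{s,k}-\bar P\|\le\sum_{t\in\text{block }k}D_t^h+2h$. Therefore
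\[
\sum_{s\le n}s^2e_s\le\sum_{t\le t_n}D_t^h+2hn^2.
\]
By Birkhoff's theorem, the right side divided by $t_n$ converges almost surely to $\E[D_1^h]$. By the same theorem and dominated convergence, $\E[D_1^h]\to0$ as $h\to\infty$. Thus $\sum_{s\le n}s^2e_s=o(n^3)$ almost surely. For each $\epsilon>0$, the stages with $e_s>\epsilon$ consequently have density zero.

By the Borel--Cantelli lemma, only finitely many stages are exceptional. Equations~(\ref{eq:stage}) and~(\ref{eq:cone}) now give a set $E$ of stages, of density zero, outside which a wrong candidate is replaced and the candidate $A^*$ has $Z_s\ge\gamma s^2>s$. After any $|\cA|-1$ consecutive stages outside $E$, the candidate is $A^*$. Hence the stages with a wrong candidate also have density zero. Since no stage decreases $W_{A^*}$ by more than $\log2$, after stage $n$ we have $W_{A^*}\ge\gamma t_n-o(n^3)$. As $t_{n+1}/t_n\to1$, this gives $\limsup_{\delta\downarrow0}\tau_\delta/\log(1/\delta)\le1/\gamma$ almost surely. Letting $\gamma$ increase to $1/\oT(\bmu,\bar P)$ along a sequence proves part (b).
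\end{proof}

\end{document}
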